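# A Short Convergence Proof for Common Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convergence of Common Gradient Descent (CGD), an algorithm for training on data that is divided into groups. Piratla, Netrapalli and Sarawagi (2022) proved that it reaches an $\epsilon$-stationary point of the group-average loss within $O(\epsilon^{-4})$ iterations. Their proof combines a KL-divergence recursion, a second order estimate of the normalizing constant and a covariance inequality. We replace all three by one line that uses only $e^z\ge 1+z$. The idea is to measure each group's gradient against the step that the algorithm actually takes. The proof gives the full theorem with a smaller constant, and it holds for every positive step size on the group weights.

## 1 Introduction

A model with low average loss can still perform badly on a small group of its training data (Sagawa et al., 2020). A common remedy is to reweight the groups during training. In CGD (Piratla et al., 2022), a group gains weight when its gradient agrees with the gradient of the group-average loss.

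The main theorem of Piratla et al. says that this reweighting does not prevent convergence to a stationary point. The difficulty is that the weights depend on the whole history, so an individual step may point uphill. Their proof first analyzes the old weights, which costs a second order error term. It then transfers the estimate to the new weights, which are the ones used in the step.

Borrowing the exponential potential of online learning (Cesa-Bianchi and Lugosi, 2003), we work with the new weights from the start:

*Subtract the chosen direction from every group's gradient before exponentiating.*

This leaves the algorithm unchanged, and it makes the exponents average to zero under the new weights. A scalar inequality then shows that the CGD directions, summed over the run, are at least as well aligned with the true gradients as those gradients are with themselves. The textbook argument for gradient descent finishes the proof.

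Section 3 contains the complete proof. Section 4 compares it with the original proof and with the one obtainable from known regret bounds.

## 2 Method

**Problem statement.** There are $k$ groups with differentiable losses $\ell_1,\dots,\ell_k:\mathbb R^n\to\mathbb R$. Their average is $\mathcal R=\frac1k\sum_i\ell_i$. At the iterate $\theta^t$, write

$$
g_i^t=\nabla\ell_i(\theta^t),\qquad g^t=\frac1k\sum_i g_i^t=\nabla\mathcal R(\theta^t).
$$

**Algorithm.** CGD (Algorithm 1 of Piratla et al., 2022) has two step sizes $\eta,\eta_\alpha>0$. It starts from any $\theta^0$ and the uniform weights $\alpha^0=(1/k,\dots,1/k)$. For $t=0,1,\dots$ it sets

$$
\alpha_i^{t+1}=\frac{\alpha_i^t\exp\big(k\eta_\alpha\langle g_i^t,g^t\rangle\big)}{\sum_j\alpha_j^t\exp\big(k\eta_\alpha\langle g_j^t,g^t\rangle\big)},\tag{1}
$$

$$
\theta^{t+1}=\theta^t-\eta\, d^t,\qquad\text{where } d^t=\sum_i\alpha_i^{t+1}g_i^t.\tag{2}
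$$

The factor $k$ in (1) appears because the algorithm takes inner products with the sum $\sum_j g_j^t=kg^t$. The original proof uses the mean $g^t$ instead, which amounts to dividing $\eta_\alpha$ by $k$. We allow every $\eta_\alpha>0$, so both versions are covered.

## 3 Convergence Analysis

We use the same notion of stationarity as Piratla et al.

**Definition 1.** We call $\theta$ an $\epsilon$-first order stationary point ($\epsilon$-FOSP) of $\mathcal R$ when $\|\nabla\mathcal R(\theta)\|\le\epsilon$.

As usual, $L$-smooth means that the gradient is $L$-Lipschitz. We use this only through its standard consequence (Nesterov, 2004, Lemma 1.2.3): for all $\theta,\theta'$,

$$
\mathcal R(\theta')\le\mathcal R(\theta)+\langle\nabla\mathcal R(\theta),\theta'-\theta\rangle+\frac L2\|\theta'-\theta\|^2.\tag{3}
$$

**Theorem 1.** *Let $B,L,G>0$. Assume that (i) every $\ell_i$ is $G$-Lipschitz, (ii) $\mathcal R$ is $L$-smooth, and (iii) $|\mathcal R|\le B$. Then for all $\eta,\eta_\alpha>0$ and $T\ge1$, the iterates of CGD satisfy*

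$$
\frac1T\sum_{t=0}^{T-1}\|\nabla\mathcal R(\theta^t)\|^2\le\frac{2B}{\eta T}+\frac{\eta LG^2}{2}.\tag{4}
$$

*For $\eta=2\sqrt{B/(LG^2T)}$ the right side equals $2\sqrt{BLG^2/T}$. With this choice, one of $\theta^0,\dots,\theta^{T-1}$ is an $\epsilon$-FOSP of $\mathcal R$ whenever $T\ge4BLG^2/\epsilon^4$.*

Taking $\eta_\alpha=\sqrt{BL/(G^6T)}$ gives Theorem 1 of Piratla et al. (2022).

*Proof.* Sums over $t$ run from $0$ to $T-1$. Put

$$
x_i^t=k\eta_\alpha\langle g_i^t-d^t,\,g^t\rangle,\qquad w_i^t=\exp\Big(\sum_{s<t}x_i^s\Big).
$$

The term involving $d^t$ is the same for every group, and $\alpha^0$ is uniform. So by (1), the vector $w^t$ is proportional to $\alpha^t$. Since $d^t$ is the $\alpha^{t+1}$-weighted mean of the $g_i^t$,

$$
\sum_i w_i^{t+1}x_i^t=0\qquad\text{for every }t.\tag{5}
$$

For each group $i$,

$$
\sum_t x_i^t\;\le\; w_i^T-1\;=\;\sum_t w_i^{t+1}\big(1-e^{-x_i^t}\big)\;\le\;\sum_t w_i^{t+1}x_i^t.\tag{6}
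$$

Both inequalities are $e^z\ge1+z$, and the equality is the telescoping sum of $w_i^{t+1}-w_i^t$.

Add (6) over the groups. The right side vanishes by (5), and the left side becomes $k^2\eta_\alpha\sum_t\langle g^t-d^t,g^t\rangle$. Hence

$$
\sum_t\|g^t\|^2\le\sum_t\langle d^t,g^t\rangle.\tag{7}
$$

By (i), $d^t$ is a convex combination of vectors of norm at most $G$, so $\|d^t\|\le G$. Then (2) and (3) give

$$
\langle d^t,g^t\rangle\le\frac{\mathcal R(\theta^t)-\mathcal R(\theta^{t+1})}{\eta}+\frac{\eta LG^2}{2}.
$$

Averaging over $t$ and applying (7) and (iii) proves (4). For the stated $\eta$, each term on the right of (4) equals $\sqrt{BLG^2/T}$. The last claim follows because the smallest $\|g^t\|^2$ is at most the average. $\square$

## 4 Qualitative Analysis

This section explains what the proof saves, and why (7) is stated for the whole run. Nothing here is needed for Theorem 1.

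### 4.1 Comparison of proofs: *centering removes the divergence and the error term*

All the arguments below end by summing the smoothness inequality (3). They differ in how they bound $\sum_t\langle d^t,g^t\rangle$ from below.

**The original proof.** Appendix B of Piratla et al. (2022) takes five steps:

1. It derives a recursion for $KL(\alpha^0,\alpha^t)$ that contains the logarithm of the normalizing constant.
2. It bounds that constant using $e^z\le1+z+z^2$. This requires bounded inner products and a small $\eta_\alpha$.
3. It removes the logarithm using $\log(1+z)\le z$.
4. It passes from $\alpha^t$ to $\alpha^{t+1}$ using $\operatorname{Cov}(X,e^X)\ge0$.
5. It telescopes and uses the nonnegativity of the KL divergence.

The outcome is (7) with an additional error $T\eta_\alpha G^4$. Controlling this error dictates the choice of $\eta_\alpha$ and leads to the bound $3\sqrt{BLG^2/T}$. If the same calculation is applied to (1) with its factor $k$, the constant $3$ becomes $k+2$.

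In our proof, (5) and (6) replace all five steps. They need no bound on the gradients or on $\eta_\alpha$, and they leave no error term.

**The route through prescient mirror descent.** One can also view (1) as an online learner that sees each payoff before it plays. The known regret bound for such a learner (Section 5) yields (7). Written out for CGD, that argument introduces the KL divergence and derives the three-point identity

$$
k\eta_\alpha\langle d^t-g^t,g^t\rangle=KL(\alpha^{t+1},\alpha^t)+KL(\alpha^0,\alpha^{t+1})-KL(\alpha^0,\alpha^t).
$$

It then telescopes and uses the nonnegativity of the divergence twice.

This route is already shorter than the original, and it rests on the same convexity as ours. Indeed, nonnegativity of the KL divergence is itself proved from $e^z\ge1+z$. Centering lets us apply that inequality directly, one group at a time. The divergence, its nonnegativity and the three-point identity are then all unnecessary.

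### 4.2 Opposing groups: *a single step can increase the loss*

The discussion in Piratla et al. (2022) also describes CGD as decreasing $\mathcal R$ monotonically. This is not part of their theorem, and their one-step estimate contains terms that can be positive. Monotone decrease can in fact fail, even with their step sizes.

**Proposition 2.** *Let $\ell_1(\theta)=\theta-\cos\theta$ and $\ell_2(\theta)=-\theta-\cos\theta$ on $\mathbb R$, so that (i)–(iii) hold with $B=L=1$ and $G=2$. Run CGD from $\theta^0=1$ with $\eta=2\sqrt{B/(LG^2T)}$ and $\eta_\alpha=\sqrt{BL/(G^6T)}$. For every sufficiently large $T$, there is a $t<T$ with $\mathcal R(\theta^{t+1})>\mathcal R(\theta^t)$.*

The first group gains weight while the iterates approach the minimizer $0$, and this extra weight carries them past it. Appendix A gives the details.

## 5 Related Work

CGD and its convergence theorem are due to Piratla et al. (2022). Piratla (2023, Section 3.2) presents the theorem again with the same mirror descent argument. We know of no other published proof. Similar updates are used to choose data mixtures for language models in DoGE (Fan et al., 2023) and Dynamic Gradient Alignment (Fan et al., 2024).

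**Potential methods.** Update (1) is the exponential weights rule of Freund and Schapire (1997). Exponentiating cumulative regrets, as $w_i^t$ does, is a standard device; see Cesa-Bianchi and Lugosi (2003). Identity (5) is their Blackwell condition with the new weights in place of the old ones. They expand the potential at the old point and bound a second order remainder. In (6) the tangent is taken at the new point, where the remainder has the favorable sign.

**Prescient online learning.** The principle that one step of lookahead removes regret is the "be the leader" lemma; see Kalai and Vempala (2005). For mirror descent with lookahead, the regret against a fixed comparator is at most its Bregman divergence from the starting point, divided by the step size (Wang et al., 2021, Lemma 12; Orabona, Section 15.5.1). Taking the comparator to be $\alpha^0$ gives (7), so we do not claim (7) as a new regret bound. Our contribution is to observe that the CGD theorem reduces to it, and to derive it directly through (5) and (6).

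## 6 Conclusion

Once the group gradients are centered at the direction taken, the convergence of CGD follows from $e^z\ge1+z$ and the smoothness inequality. The resulting bound depends on neither the number of groups nor the step size of the weights.

**Limitations and Future work:** Like the original theorem, ours concerns exact gradients and the inner product update (1). It does not cover the variant with loss-rescaled gradients that Piratla et al. use in their experiments. The exponents of that variant do not measure alignment with $\nabla\mathcal R$, so its analysis would need a further idea.

## Appendix A: Proof of Proposition 2

Here $\mathcal R(\theta)=-\cos\theta$, $\eta=T^{-1/2}$ and $\eta_\alpha=\eta/8$. By (1), step $t$ adds $\frac\eta2\sin\theta^t$ to $\log(\alpha_1/\alpha_2)$. Therefore $\alpha_1^{t+1}-\alpha_2^{t+1}=\tanh u_t$ and

$$
\theta^{t+1}=\theta^t-\eta\,(\sin\theta^t+\tanh u_t),\qquad\text{where } u_t=\frac\eta4\sum_{s=0}^{t}\sin\theta^s.
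$$

Every step has length at most $2\eta$. Continue the recursion for all $t\ge0$, and let $\tau$ be the first index with $\theta^\tau<0$, or $\infty$ if there is none. By induction, for $t<\tau$ the iterates $\theta^t$ lie in $[0,1]$ and decrease, while $u_t$ is positive and nondecreasing.

Put $t_0=\lfloor1/(4\eta)\rfloor$ and $c=\sin(1/2)/32$. For $t\le t_0$ we have $\theta^t\ge1/2$. Hence $\tau>t_0$, and

$$
u_t\ge\frac\eta4(t_0+1)\sin\frac12\ge2c\qquad\text{for }t_0\le t<\tau.
$$

Each step in this range moves left by at least $\eta\tanh(2c)$, so

$$
\tau\le t_0+1+\frac1{\eta\tanh(2c)}=O(\sqrt T).
$$

At the crossing we have $-2\eta\le\theta^\tau<0$. Thus $\sin\theta^\tau\ge-2\eta$ and $u_\tau\ge2c-\eta^2/2$.

For all large $T$ we therefore have $\tau<T$, $4\eta<\pi$ and

$$
\sin\theta^\tau+\tanh u_\tau\ge\tanh c-2\eta>0.
$$

It follows that $-\pi<\theta^{\tau+1}<\theta^\tau<0$. Since $\mathcal R$ is strictly decreasing on $[-\pi,0]$, we conclude that $\mathcal R(\theta^{\tau+1})>\mathcal R(\theta^\tau)$. $\square$

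For the version of (1) without the factor $k$, the same proof applies with $\eta/8$ in place of $\eta/4$ in the definition of $u_t$, and $c/2$ in place of $c$.
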